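\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{tm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{df}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{When Can Efficient Bargaining Respond to\\ Privately Known Disagreement Payoffs?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Van Damme and Lang showed that two bargainers' private disagreement payoffs cannot affect their interim utilities in an \textit{ex-post} efficient mechanism if the Pareto frontier is linear (and the prior has full support) or if the payoffs are independent. We prove that, for interval type sets and a positive $C^2$ density, these are the only such cases: on every non-linear polygonal frontier, every correlated prior of this kind admits an efficient, individually rational and type-dependent mechanism. For arbitrary priors with full support, we extend the impossibility result in two ways. Average type-dependence is at most three times the product of the frontier's non-linearity and the prior's distance from independence, and it is zero on every frontier if the prior is of the truth-or-noise form.
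\end{abstract}

\section{Introduction}

This paper studies two bargainers who know what each possible agreement is worth to both of them, and who know that failing to agree is inefficient, but who are privately informed about their own disagreement payoffs. We ask when an incentive compatible and \textit{ex-post} efficient mechanism can be \textit{type-dependent}, that is, when a player's interim utility can vary with her outside option.

For an illustration, let there be two agreements, with payoffs $(1,0)$ and $(0,1)$, and let the disagreement payoffs follow a normal distribution with non-zero correlation, truncated to $[0.1,0.4]^2$. The Pareto frontier is linear, and it is known that efficiency then makes the outside options irrelevant. Now add a compromise that is worth $0.51$ to each player. Our results show that there is an efficient and individually rational mechanism in which each player's interim utility is strictly increasing in her disagreement payoff. This holds however weak the correlation is, and whatever its sign. They also show that the effect has to be small, because the frontier is close to a line.

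The question is due to \citet{DL}. Their main theorem says that, with finitely many types, a full-support prior and a linear frontier, all efficient mechanisms are type-independent. The proof rests on a property of correlated equilibria of zero-sum games noted by \citet{FO}. They reach the same conclusion on any frontier if the types are independent or if one player has only two types, and they conjecture that the linear result extends to intervals of types. Closely related results for players with opposed interests were obtained by \citet{KNPW} and, as reported there, by \citet{KST}. The current versions of these two papers allow infinite type spaces (see Lemma~1 in the former) and so settle that conjecture in substance. We claim no novelty for the linear case.

These zero-sum arguments do not cover a non-linear frontier. There, the only possibility result that we know of is an example of \citet[Theorem 2]{DL}. It has one particular frontier, almost perfect negative correlation, and three types per player. Two of these types have identical beliefs, which allows them to play matching pennies. The example leaves open whether type-dependence is exceptional.

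Our main result, Theorem~\ref{T1}, gives a complete answer for \textit{smooth} problems, in which the type sets are intervals and the density is positive and $C^2$. Efficiency implies type-independence \textit{if and only if} the frontier is linear or the types are independent. Theorem~\ref{T2} goes further when the frontier is non-linear and the belief of almost every type has a non-zero derivative. In that case, the interim utilities of any mechanism that randomizes over efficient agreements can be uniformly approximated by those of an efficient one. Incentive compatibility and efficiency are exact in both theorems.

We also extend the impossibility theorem itself to non-linear frontiers, for finite as well as infinite type sets. Theorem~\ref{T3} bounds type-dependence under any full-support prior by a product of non-linearity and correlation. The linear and independent cases are those in which one of the factors vanishes, and the constant is optimal up to a factor of three. Theorem~\ref{T4} gives exact type-independence on every frontier for truth-or-noise priors.

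Our construction uses two known ideas. One is that bets on the opponent's report can give strict incentives when types are correlated \citep{SA,CM}. The other is that the players' reports can stand in for a lottery, as in the example of \citet{DL} and in the mutual purification method that \citet{CHLS} developed for independent types. Under correlation, each report is evaluated under a continuum of beliefs, and a deterministic mechanism cannot in general reproduce all these evaluations. We show that finitely many moment conditions per report suffice when the bets are strict in a suitable sense. We then construct such bets for every smooth correlated prior, even if beliefs are constant over large sets of types.

Section~2 describes the model. Section~3 treats smooth problems and Section~4 general priors. Section~5 gives two applications and Section~6 concludes. The longer proofs are in the Appendix.

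\section{The model}

There is a finite set of alternatives $A=A^0\cup\{a_0\}$, where $a_0$ is disagreement. Each agreement $a\in A^0$ yields a commonly known utility pair $u^a$. Let $\partial U$ be the Pareto frontier of the convex hull of these pairs. As in \citet{DL}, it has two distinct endpoints, which we normalize to $(0,1)$ and $(1,0)$. It is the graph of a concave, strictly decreasing and piecewise linear function. Put
\[
K=\operatorname{conv}(\partial U)\subset[0,1]^2,\qquad
\gamma=\max_{u\in\partial U}(u_1+u_2)-1 .
\]
Thus $K$ is the set of payoffs from lotteries over efficient agreements, and its vertices lie on $\partial U$. The frontier is linear if and only if $\gamma=0$. Otherwise $K$ has a non-empty interior.

Player $i$ has a type in a standard Borel space $T_i$, and $T=T_1\times T_2$. We usually write $s$ for a type of player 1, $t$ for a type of player 2, and $r$ for a report. The disagreement payoffs are given by Borel functions $d_i:T_i\to(0,1)$, and each pair $d(s,t)=(d_1(s),d_2(t))$ is Pareto dominated by some point of $\partial U$.

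The common prior $P$ has marginals $P_i$ and conditional beliefs $P(\cdot|s)$ and $P(\cdot|t)$. Put
\[
Q=P_1\otimes P_2,\qquad \delta=\sup_E|P(E)-Q(E)| .
\]
The types are independent if and only if $\delta=0$. We say that $P$ has \textit{full support} if every $P$-null set is $Q$-null. For finite type sets with positive marginals, this means that all profiles have positive probability.

\begin{df}
A bargaining problem is smooth if each $T_i\subset(0,1)$ is a non-degenerate compact interval, each $d_i$ is the identity, and $P$ has a strictly positive density $f\in C^2(T)$.
\end{df}

In a smooth problem, $f_1$ and $f_2$ denote the marginal densities, and beliefs are given by $f(s,t)/f_1(s)$ and $f(s,t)/f_2(t)$.

\subsection{Mechanisms and their properties}

For a Borel map $\mu:T\to\Delta(A)$, let $\mu^0$ be the probability of disagreement and let $u^\mu=\sum_{a\in A^0}\mu^au^a$ be the part of the payoff that comes from agreements. If type $s$ of player 1 reports $r$, she expects
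\[
U_1^\mu(r|s)=\int\big[u_1^\mu(r,t)+\mu^0(r,t)d_1(s)\big]P(dt|s).
\]
Her interim utility is $U_1^\mu(s)=U_1^\mu(s|s)$, and her \textit{ex-ante} utility is $V_1^\mu=\int U_1^\mu\,dP_1$. Here and below, whatever is stated for player 1 has a counterpart for player 2, obtained by exchanging the coordinates.

We call $\mu$ a \textit{mechanism} only if it is incentive compatible: $U_1^\mu(s)\ge U_1^\mu(r|s)$ for all $r$ and $s$, and likewise for player 2. It is \textit{individually rational} if $U_i^\mu\ge d_i$ everywhere for both players. It is \textit{deterministic} if $\mu(s,t)$ is a point mass with probability one.

\begin{df}
A mechanism $\mu$ is efficient if $u^\mu+\mu^0d\in\partial U$ with probability one. It is type-independent if $U_i^\mu=V_i^\mu$ holds $P_i$-almost surely for $i=1,2$, and type-dependent otherwise.
\end{df}

In a smooth problem, $U_i^\mu$ is the supremum of an equicontinuous family and hence is continuous. Type-independence then means that the interim utilities are constant everywhere.

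Because $d$ is dominated, an efficient mechanism has $\mu^0=0$ and $u^\mu\in\partial U$ almost surely. Since $d_1>0$, it therefore satisfies
\begin{equation}\label{IC}
U_1^\mu(s)\ \ge\ \int u_1^\mu(r,t)\,P(dt|s)\qquad\text{for all }r,s,
\end{equation}
with equality at $r=s$ for almost every $s$.

\section{The smooth case}

The following theorem is our main result. Its new part is the necessity of the two conditions.

\begin{tm}\label{T1}
In a smooth problem, all efficient mechanisms are type-independent if and only if the frontier is linear or the types are independent. If neither condition holds, there is a mechanism that is efficient, individually rational and type-dependent.
\end{tm}

We first construct a type-dependent mechanism with payoffs in $K$ and sufficiently strict incentives. We then remove its inefficiency without changing any interim utility. Some notation is needed for both steps.

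For bounded Borel functions $w$ on $T_2$ and $v$ on $T$, put
\[
\ip{w}{s}=\int_{T_2}w(t)f(s,t)\,dt,\qquad
L_v(r,s)=\ip{v(s,\cdot)-v(r,\cdot)}{s}.
\]
If $v$ is the payoff function of player 1, her interim utility is $\ip{v(s,\cdot)}{s}/f_1(s)$, and $L_v(r,s)/f_1(s)$ is her loss from reporting $r$. We call $v$ \textit{truthful} if $L_v\ge0$. A pair $(u_1,u_2)$ is truthful if each $u_i$ is truthful for player $i$.

Every truthful $u:T\to K$ equals $u^\mu$ for a mechanism with $\mu^0\equiv0$. To obtain it, triangulate $K$ using its vertices, and take barycentric coordinates as probabilities. This mechanism uses no lottery where $u$ is a vertex of $K$.

\begin{df}
A truthful $v$ protects a non-degenerate compact interval $I\subset T_1$ if there are $c>0$ and finitely many continuous functions $\sigma_k:I\to T_1$ such that
\[
L_v(r,s)\ \ge\ c\,D(r,s)\quad\text{for all }r\in I,\ s\in T_1,
\qquad\text{where } D(r,s)=\min_k\,(s-\sigma_k(r))^2 .
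\]
\end{df}

So only finitely many types can make a report in $I$ without loss, and the loss grows quadratically away from them. Strict incentives of this kind rely on variation in beliefs. Let
\[
G_1=\{s:\ \partial_s\partial_t\log f(s,t)\neq0\text{ for some }t\},
\]
and define $G_2$ in the same way. We call these types \textit{responsive}. We have $s\notin G_1$ exactly when $\partial_s\log f(s,t)$ does not depend on $t$, that is, when $\partial_s[f(s,t)/f_1(s)]=0$ for all $t$. The sets $G_i$ are relatively open, and each is empty if and only if the types are independent.

The next two propositions concern smooth problems and are proved in the Appendix.

\begin{prop}[Purification]\label{P1}
Let $u:T\to K$ be truthful, and let $S_i$ be a countable union of intervals protected by $u_i$. There is a truthful $\hat u:T\to K$ that gives every type the same interim utility as $u$, equals $u$ outside $S_1\times S_2$, and is a vertex of $K$ almost everywhere on $S_1\times S_2$.
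\end{prop}

\begin{prop}[Strict incentives]\label{P2}
Suppose that the frontier is non-linear and the types are not independent. There is a truthful $u^\circ:T\to K$ such that:
\begin{enumerate}
\item[(1)] $u_i^\circ>\max T_i$ everywhere, for $i=1,2$;
\item[(2)] $u^\circ\in\partial U$ outside $G_1\times G_2$;
\item[(3)] for $i=1,2$, there is a countable union $S_i\subset G_i$ of intervals protected by $u_i^\circ$ such that $G_i\setminus S_i$ is null;
\item[(4)] the interim utility of player 1 is not constant.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem \ref{T1}]
If $\gamma=0$ or $\delta=0$, type-independence follows from Theorem~\ref{T3} below, whose proof does not use this Section. Otherwise, apply Proposition~\ref{P1} to the function $u^\circ$ and the sets $S_i$ of Proposition~\ref{P2}. The resulting $\hat u$ lies on $\partial U$ almost everywhere on $S_1\times S_2$ and, by (2), everywhere outside $G_1\times G_2$. By (3), the remaining set is null, so $\hat u$ defines an efficient mechanism. Its interim utilities are those of $u^\circ$. Hence it is individually rational by (1) and type-dependent by (4).
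\end{proof}

On a non-linear frontier, a lottery over efficient agreements can itself be far from efficient. If almost all types are responsive, ruling out such lotteries makes almost no difference at the interim stage.

\begin{tm}\label{T2}
Consider a smooth problem with a non-linear frontier in which almost every type of each player is responsive. Let $\mu$ be a mechanism that always selects a lottery over efficient agreements, and let $\varepsilon>0$. There is an efficient and deterministic mechanism $\nu$ such that, for $i=1,2$, both the supremum norm and the Lipschitz constant of $U_i^\nu-U_i^\mu$ are at most $\varepsilon$. If $\mu$ is individually rational, so is $\nu$.
\end{tm}

\begin{proof}[Proof of Theorem \ref{T2}]
For $0<\kappa<1$, let $u=(1-\kappa)u^\mu+\kappa u^\circ$, which takes values in $K$. As $L_v$ is linear in $v$, the pair $u$ is truthful and protects every interval that $u^\circ$ protects. Now $S_1\times S_2$ has full measure, so Proposition~\ref{P1} yields an efficient and deterministic $\nu$ with
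\[
U_i^\nu=(1-\kappa)U_i^\mu+\kappa U_i^\circ ,
\]
where $U_i^\circ$ is the interim utility from $u^\circ$. By Proposition~\ref{P2}(1), individual rationality is preserved.

Both $U_1^\mu$ and $U_1^\circ$ are suprema of functions $s\mapsto\ip{w}{s}/f_1(s)$ with $0\le w\le1$. Hence they take values in $[0,1]$ and have a Lipschitz constant that depends only on $f$. The same holds for player 2, so it suffices to take $\kappa$ small.
\end{proof}

\noindent\textbf{Remark 1: The role of non-linearity.}
In Proposition~\ref{P2}, strict incentives are paid for by moving payoffs from $\partial U$ into the interior of $K$. Purification preserves this loss at the interim stage, but produces it by switching between efficient agreements as the reports vary. On a linear frontier, such switching cannot lower the sum of the payoffs.

\medskip
\noindent\textbf{Remark 2: Null sets.}
The mechanisms in Theorems~\ref{T1} and~\ref{T2} satisfy the incentive constraints for every type and every report. They are efficient with probability one, which is the definition of \citet{DL}. We do not claim efficiency at every profile.

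\section{General priors}

We now drop smoothness and give two extensions of the impossibility theorem. Both apply, in particular, to the finite model of \citet{DL}. The first shows that substantial type-dependence requires both substantial non-linearity and substantial correlation.

\begin{tm}\label{T3}
If $P$ has full support, every efficient mechanism $\mu$ satisfies
\[
\int|U_i^\mu-V_i^\mu|\,dP_i\ \le\ 3\gamma\delta\qquad(i=1,2).
\]
\end{tm}

\begin{proof}[Proof of Theorem \ref{T3}]
We omit the superscript $\mu$ and take $i=1$. Let $W=u_1+u_2-1$ and $h(t)=\int W(r,t)P_1(dr)$. By efficiency and full support, $0\le W\le\gamma$ almost surely under both $P$ and $Q$. Hence $0\le h\le\gamma$ almost surely.

Fix a report $t$ of player 2 and average his version of \eqref{IC} over his true type. This gives $V_2\ge\int u_2(r,t)P_1(dr)$, so that
\[
\int u_1(r,t)P_1(dr)\ \ge\ 1+h(t)-V_2\qquad\text{for every }t.
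\]
Next, average \eqref{IC} over the report $r$ according to $P_1$. We obtain $U_1(s)\ge1-V_2+\int h(t)P(dt|s)$. Since $V_1+V_2=1+\int W\,dP$, this reads
\[
V_1-U_1(s)\ \le\ \int W\,dP-\int h(t)P(dt|s).
\]
Let $S=\{s:U_1(s)<V_1\}$ and $p=P_1(S)$. Integrating over $S$ yields
\[
\tfrac12\int|U_1-V_1|\,dP_1\ \le\ \int\big[pW(s,t)-1_S(s)h(t)\big]\,dP .
\]
The integrand on the right has $Q$-integral zero, and $P$ and $Q$ have the same marginals. The right-hand side therefore equals
\[
p\int W\,d(P-Q)-\int\big(1_S(s)-\tfrac12\big)\big(h(t)-\tfrac\gamma2\big)\,d(P-Q).
\]
These two integrands lie, almost surely, in intervals of length $\gamma$ and $\gamma/2$. So the expression is at most $\frac32\gamma\delta$.
\end{proof}

The second extension gives exact type-independence without any condition on the frontier. Call $P$ a \textit{truth-or-noise} prior if $T_1=T_2$ and, for some distribution $\pi$ and some $\rho\in(0,1)$, the players receive a common draw from $\pi$ with probability $\rho$ and independent draws otherwise. Type $s$ then has the belief that puts weight $\rho$ on $s$ and weight $1-\rho$ on $\pi$. Since $d_1$ and $d_2$ may differ, the disagreement payoffs can be positively or negatively correlated.

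\begin{tm}\label{T4}
Under a truth-or-noise prior, every efficient mechanism is type-independent, whatever the frontier and the number of types.
\end{tm}

The proof, given in the Appendix, shows that the game of reports has an approximate saddle point in pure strategies. Such a saddle point does not depend on the shape of the frontier.

\medskip
\noindent\textbf{Remark 3: The density in Theorem~\ref{T1}.}
If $\pi$ is uniform on an interval, a truth-or-noise prior is correlated and has full support and atomless marginals. By Theorem~\ref{T4}, these properties cannot replace the assumption on the density in Theorem~\ref{T1}.

\section{Applications}

\subsection{Monotonicity in the disagreement payoff}

With complete information, the familiar bargaining solutions reward a better outside option \citep{TH}. This motivated the question of \citet{DL}. On a non-linear frontier, a strict interim version of this property is compatible with efficiency under standard forms of positive or negative dependence.

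\begin{cor}\label{C1}
Consider a smooth problem with a non-linear frontier in which $\partial_s\partial_t\log f$ is nowhere zero. There is an efficient, individually rational and deterministic mechanism in which each player's interim utility is strictly increasing in her disagreement payoff.
\end{cor}

\begin{proof}
Let $e\in\{-1,1\}$ be the sign of $\partial_s\partial_t\log f$. By Proposition~\ref{P2}(1), $K$ has an interior point $w$ with $w_i>\max T_i$ for both $i$. For small $\kappa>0$, the function
\[
u(s,t)=(w_1+\kappa et,\ w_2+\kappa es)
\]
takes values in $K$ and is individually rational. It is truthful, since no player's payoff depends on her own report. The derivative of player 1's interim utility is $\kappa e\operatorname{Cov}(t,\partial_s\log f(s,t)\mid s)$. This is continuous and strictly positive on $T_1$, and the same holds for player 2. All types are responsive, so Theorem~\ref{T2} with small $\varepsilon$ completes the proof.
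\end{proof}

For a truncated normal density with non-zero correlation, $\partial_s\partial_t\log f$ is a non-zero constant. This proves the claim made in the Introduction.

\subsection{How much can outside options matter?}

The product in Theorem~\ref{T3} has the right order of magnitude on every non-linear frontier.

\begin{cor}
For every non-linear frontier, every $\delta\in(0,\frac18)$ and every $\varepsilon>0$, there is a smooth problem with this frontier and this value of $\delta$ in which some efficient mechanism $\nu$ has $\int|U_1^\nu-V_1^\nu|\,dP_1\ge\gamma\delta-\varepsilon$.
\end{cor}

\begin{proof}
Take $T_1=T_2=[0.1,0.4]$ and rescale the types affinely to $\xi,\zeta\in[0,1]$. Let $(\xi,\zeta)$ have density $1+8\delta(2\xi-1)(2\zeta-1)$. Its distance from the product of its marginals is $\delta$.

Let $w\in\partial U$ satisfy $w_1+w_2=1+\gamma$. The point $(w_1-\gamma,w_2)$ lies on the segment between $(0,1)$ and $(1,0)$. Hence $u=(w_1-\gamma1_{\{\zeta\le1/2\}},\,w_2)$ takes values in $K$, and it is truthful. It gives $U_1-V_1=2\gamma\delta(2\xi-1)$, whose mean absolute value is $\gamma\delta$. All types are responsive, so Theorem~\ref{T2} applies.
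\end{proof}

\section{Conclusion}

In smooth problems, linearity and independence are the only circumstances in which efficiency makes outside options irrelevant. Any kink in the frontier, combined with any correlation, lets them matter. For all full-support priors, the impossibility theorem survives in quantitative form: the average effect is at most $3\gamma\delta$.

Our results have some limits. The mechanisms come from an extreme-point argument and may depend on the reports in a very irregular way. We do not know whether the necessity part of Theorem~\ref{T1} holds for densities that are merely continuous. Nor have we classified the finite priors that force type-independence on a given frontier. Theorem~\ref{T4} shows that this classification differs from the smooth one for every number of types.

\newpage
\begin{center}
{\large\textbf{Appendix: Remaining proofs}}
\end{center}

Until the proof of Theorem~\ref{T4}, the problem is smooth. We write $f_s$ and $f_{ss}$ for derivatives in the first argument. Note that $\ip{w}{\cdot}\in C^2(T_1)$ for every bounded Borel $w$.

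\begin{lem}\label{L1}
(1) Let $v$ be truthful, and let $v'$ be a bounded Borel function with
\[
|\ip{v'(r,\cdot)-v(r,\cdot)}{s}|\le\tfrac12L_v(r,s)\qquad\text{for all }r,s.
\]
Then $v'$ gives the same interim utilities as $v$, and $L_{v'}\ge\frac12L_v$.

(2) If $\varphi\in C^2(T_1)$ satisfies $\varphi=\varphi'=0$ at each $\sigma_k(r)$ and $|\varphi''|\le c$, then $|\varphi(s)|\le\frac c2D(r,s)$ for all $s$.
\end{lem}

\begin{proof}
Since $L_v(s,s)=0$, the case $r=s$ shows that the interim utilities agree. It follows that $L_{v'}(r,s)=L_v(r,s)-\ip{v'(r,\cdot)-v(r,\cdot)}{s}$, which gives (1). Part (2) is Taylor's theorem at the point $\sigma_k(r)$ nearest to $s$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
\textit{Step 1: Finitely many moments suffice.} Let $I$ be one of the intervals that make up $S_1$, with its constant $c$ and functions $\sigma_k$. Choose finitely many points $s_l\in T_1$ such that each $s\in T_1$ has an $l$ with $\int|f_{ss}(s,t)-f_{ss}(s_l,t)|\,dt\le c$. The \textit{test functions} of $I$ are the following finitely many continuous functions of $(r,t)\in I\times T_2$:
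\[
f(\sigma_k(r),t),\qquad f_s(\sigma_k(r),t),\qquad f_{ss}(s_l,t).
\]
Suppose that $r\in I$, $|w|\le1$ and $\int w(t)g(r,t)\,dt=0$ for all test functions $g$. Then $\varphi=\ip{w}{\cdot}$ meets the conditions of Lemma~\ref{L1}(2), so that
\begin{equation}\label{half}
|\ip{w}{s}|\le\tfrac12L_{u_1}(r,s)\qquad\text{for all }s .
\end{equation}

\textit{Step 2: Purification on one rectangle.} This step follows the extreme-point method of \citet{CHLS}; we give a full proof. Partition each $S_i$ into countably many Borel sets, each contained in one of the given intervals, and assign to each set the test functions of that interval. Let $E\subset S_1$ and $F\subset S_2$ be two of these sets, both of positive measure. Let $\mathcal X$ be the set of $K$-valued $\hat u\in L^2(E\times F;\mathbb R^2)$ such that
\begin{equation}\label{mom}
\begin{aligned}
\int_F(\hat u_1-u_1)(s,t)\,g(s,t)\,dt&=0\quad\text{for almost all }s\in E,\\
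\int_E(\hat u_2-u_2)(s,t)\,g'(s,t)\,ds&=0\quad\text{for almost all }t\in F,
\end{aligned}
\end{equation}
for all test functions $g$ of $E$ and $g'$ of $F$. This set contains $u$ and is bounded, closed and convex. It is therefore weakly compact, and it has an extreme point $\hat u$ by the Krein--Milman theorem. We claim that $\hat u$ is a vertex of $K$ almost everywhere.

Suppose not. A point of $K$ that is not a vertex remains in $K$ when a small rational multiple of a suitable edge vector is added or subtracted. There are only countably many such multiples. Hence there are a vector $e\ne0$ and a Borel set $Z\subset E\times F$ of positive measure on which $\hat u\pm e\in K$.

Let $q$ be the total number of test functions of $E$ and $F$, and fix $N>q$. By Lebesgue's density theorem, there is a square of some side $Nh$ in which the complement of $Z$ has measure less than $h^2$. Divide it into $N^2$ half-open squares of side $h$. Let $Z_0$ be the set of points $p$ in the lower left one such that $p_{kl}=p+(kh,lh)\in Z$ for all $0\le k,l<N$. Then $Z_0$ has positive measure. For $p\in Z_0$, consider the equations
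\[
\sum_lM_{kl}\,g(p_{kl})=0\quad(\text{all }k,g),\qquad
\sum_kM_{kl}\,g'(p_{kl})=0\quad(\text{all }l,g').
\]
There are $Nq$ equations in $N^2$ unknowns, so there is a solution $M(p)$ of Euclidean norm one. It can be chosen Borel in $p$: project the standard basis vectors onto the solution space and normalize the first non-zero projection.

Set $\omega(p_{kl})=M_{kl}(p)$ for $p\in Z_0$, and $\omega=0$ elsewhere. Then $|\omega|\le1$, $\omega$ vanishes outside $Z$, and $\omega\neq0$ in $L^2$. Moreover, $\int_F\omega g\,dt=0$ for every $s$ and $\int_E\omega g'\,ds=0$ for every $t$. Thus $\hat u\pm\omega e\in\mathcal X$, a contradiction.

\textit{Step 3: All types and all reports.} Define $\hat u$ by a $K$-valued Borel version of the extreme point on each rectangle of positive measure, and let $\hat u=u$ elsewhere. There are Borel null sets $N_i\subset T_i$ outside which all of the countably many equations \eqref{mom} hold. Reset $\hat u=u$ on $(N_1\times T_2)\cup(T_1\times N_2)$. Now \eqref{mom} holds for every $s$ and every $t$.

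For $r\in S_1$, sum \eqref{mom} over the sets $F$. This shows that $w=\hat u_1(r,\cdot)-u_1(r,\cdot)$ is orthogonal to the test functions at $r$. Also $|w|\le1$, so \eqref{half} holds. For $r\notin S_1$ we have $w=0$. The same applies to player 2, and Lemma~\ref{L1}(1) completes the proof.
\end{proof}

Proposition~\ref{P2} needs two further lemmas. The first says that a positive payment spread over all of the opponent's types can be imitated by a non-negative payment at his responsive types only.

\begin{lem}\label{L2}
Suppose that $G_2\ne\emptyset$. Let $I\subset T_1$ be a non-degenerate compact interval, and let finitely many continuous $\sigma_k:I\to T_1$ be given. There is a non-degenerate compact interval $\tilde I\subset I$ with the following property. For every $c>0$ and every bounded Borel $b$ on $T_2$ with $\inf b>0$, there is a bounded Borel $z\ge0$ on $\tilde I\times T_2$ that vanishes for $t\notin G_2$ and satisfies
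\[
|\ip{b-z(r,\cdot)}{s}|\le\tfrac c2D(r,s)\qquad\text{for all }r\in\tilde I,\ s\in T_1 .
\]
\end{lem}

\begin{proof}
Let $\psi_t=f(\cdot,t)/f_2(t)$. The map $t\mapsto\psi_t$ is continuous into $C^2(T_1)$, and it is constant on any interval that is disjoint from $G_2$. So $\psi_t=\psi_{t'}$, where $t'$ is a point of the closure of $G_2$ nearest to $t$. Consequently,
\begin{equation}\label{dense}
\{\psi_t:t\in G_2\}\text{ is dense in }\{\psi_t:t\in T_2\}\text{ in the norm of }C^2(T_1).
\end{equation}

Let $\mathcal V(r)$ be the span of the functions $f(\sigma_k(r),\cdot)$ and $f_s(\sigma_k(r),\cdot)$. Take a point of $I$ at which its dimension is largest. On a small compact interval $\tilde I\subset I$ containing this point, a fixed subfamily $g_1(r,\cdot),\dots,g_q(r,\cdot)$ of these functions is a basis of $\mathcal V(r)$.

Each element of $\mathcal V(r)$ has the form $t\mapsto f_2(t)\ell(\psi_t)$, where $\ell$ is a continuous linear functional on $C^2(T_1)$. By \eqref{dense}, if it vanishes on $G_2$, it vanishes everywhere. As $G_2$ is relatively open, the Gram matrix $\big(\int_{G_2}g_jg_l\,dt\big)_{j,l}$ is invertible for each $r\in\tilde I$. Its inverse is continuous, and hence bounded, on $\tilde I$.

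Now let $b$ and $c$ be given. We have $\ip{b1_{T_2\setminus G_2}}{\cdot}=\int_{T_2\setminus G_2}b(t)f_2(t)\psi_t\,dt$. By \eqref{dense}, this is a $C^2$-limit of finite non-negative combinations of functions $\psi_t$ with $t\in G_2$. Each of these is in turn a $C^2$-limit of $\ip{1_B/(|B|f_2)}{\cdot}$, where the intervals $B\subset G_2$ shrink to $t$. So there are bounded $z_n\ge0$, vanishing outside $G_2$, such that
\[
e_n=b1_{T_2\setminus G_2}-z_n\quad\text{satisfies}\quad\ip{e_n}{\cdot}\to0\ \text{ in }C^2(T_1).
\]
Using the Gram matrix, choose $\chi_n(r,t)=1_{G_2}(t)\sum_j\xi_{nj}(r)g_j(r,t)$ such that $e_n-\chi_n(r,\cdot)$ is orthogonal to $\mathcal V(r)$. Each number $\int e_ng_j\,dt$ is a value of $\ip{e_n}{\cdot}$ or of its derivative. Hence $\chi_n\to0$ uniformly on $\tilde I\times T_2$.

Put $z=b1_{G_2}+z_n+\chi_n$, so that $b-z=e_n-\chi_n$. For large $n$ we have $z\ge0$, because $\inf b>0$. The function $\varphi=\ip{e_n-\chi_n(r,\cdot)}{\cdot}$ and its derivative vanish at each $\sigma_k(r)$. For large $n$, we also have $|\varphi''|\le c$, uniformly in $r$. Lemma~\ref{L1}(2) gives the result.
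\end{proof}

For a $C^1$ function on a compact interval, call a number a \textit{regular value} if it is not taken at an endpoint or at a zero of the derivative. Let $s_0\ne s_1$ be interior points of $T_1$ that lie in $G_1$, and let $t_0\ne t_1$ be interior points of $T_2$ that lie in $G_2$. Put
\[
X(s)=\sqrt{f(s,t_1)/f(s,t_0)},\qquad Y(t)=\sqrt{f(s_1,t)/f(s_0,t)} .
\]
Call $(s_0,s_1,t_0,t_1)$ \textit{admissible} if $X(s_0)$ and $X(s_1)$ are regular values of $X$, and $Y(t_0)$ and $Y(t_1)$ are regular values of $Y$.

\begin{lem}\label{L3}
For each admissible quadruple there is a bounded truthful pair $(y_1,y_2)$ such that:
\begin{enumerate}
\item[(1)] $y_1+y_2\le0$, with equality outside $G_1\times G_2$;
\item[(2)] $y_1$ protects an interval in $G_1$ with $s_0$ in its interior, and $y_2$ protects an interval in $G_2$ with $t_0$ in its interior;
\item[(3)] the interim utility from $y_1$ is not constant.
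\end{enumerate}
\end{lem}

\begin{proof}
Steps 1 and 2 are written for player 1. Each is carried out for both players, with a common value of $h$. The index $j$ takes the values $0$ and $1$.

\textit{Step 1: A statistic of beliefs.} Let $C$ consist of the endpoints of $T_1$ and the zeros of $X'$. It is compact and contains $T_1\setminus G_1$. Choose $\eta>0$ such that
\[
J=\bigcup_{j}\,[X(s_j)-2\eta,\ X(s_j)+2\eta]
\]
lies in $(0,\infty)$ and has distance at least $2\eta$ from $X(C)$. Put $\tau=\eta^2\min f/\max J$, and fix $\theta>0$ with $2\theta\max f<\tau$.

For small $h>0$, the intervals $I_j=[s_j-h,s_j+h]$ are disjoint and lie in $G_1$, and the intervals $H_j=[t_j-h,t_j+h]$ are disjoint and lie in $G_2$. Let $\alpha_j$ be the uniform probability density on $H_j$, and put
\[
p_j(s)=\ip{\alpha_j}{s},\qquad x=\sqrt{p_1/p_0}.
\]
As $h\to0$, we have $p_j\to f(\cdot,t_j)$ and $x\to X$ in $C^1(T_1)$. We can therefore fix $h$ so small that:
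\begin{enumerate}
\item[(a)] $|x(r)-X(s_j)|\le\eta$ for all $r\in I_j$;
\item[(b)] $x(s)$ has distance at least $\eta$ from $J$ for all $s\notin G_1$;
\item[(c)] every point of $J$ is a regular value of $x$;
\item[(d)] for any bounded probability densities $\tilde\alpha_j$ on $H_j$, with $\tilde p_j=\ip{\tilde\alpha_j}{\cdot}$, the ratio $\tilde p_1/\tilde p_0$ is not constant, and
\[
0<2(1+\theta)\sqrt{\tilde p_0\tilde p_1}-2\sqrt{p_0p_1}<\tau\quad\text{on }T_1.
\]
\end{enumerate}
For (c), note that $\{s:\operatorname{dist}(X(s),J)\le\eta\}$ is compact and disjoint from $C$. For (d), note that $X$ is not constant, and that $\tilde p_j\to f(\cdot,t_j)$ uniformly in $s$ and in the choice of $\tilde\alpha_j$.

By (a) and (c), $x(I_j)$ is a non-degenerate compact interval of regular values. The function $x$ maps each component of $x^{-1}(x(I_j))$ diffeomorphically onto $x(I_j)$. There are finitely many components, because $x'$ is bounded. So for $r\in I_j$, the solutions of $x(s)=x(r)$ are given by finitely many continuous functions $\sigma_k(r)$. With $D$ defined by these functions, there is $c'>0$ such that
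\begin{equation}\label{sep}
(x(s)-x(r))^2\ge c'D(r,s)\qquad\text{for all }r\in I_j,\ s\in T_1 .
\end{equation}
Otherwise $(x(s)-x(r))^2/D(r,s)$ would tend to zero along a sequence converging to some $(\bar r,\bar s)$. Then $\bar s=\sigma_k(\bar r)$ for some $k$. The mean value theorem, applied between $s$ and $\sigma_k(r)$ along the sequence, would give $x'(\bar s)=0$, contrary to (c).

Lemma~\ref{L2}, applied to $I_j$ and these $\sigma_k$, gives intervals $\tilde I_j\subset I_j$. In the same way we get $\tilde H_j\subset H_j$ for player 2. Put $\tilde I=\tilde I_0\cup\tilde I_1$ and $\tilde H=\tilde H_0\cup\tilde H_1$, and let $\tilde\alpha_j$ be the uniform density on $\tilde H_j$.

\textit{Step 2: A menu of bets.} Offer player 1 the following functions of $t$:
\[
w_m=-(m\alpha_0+\alpha_1/m)\quad(m\in J),\qquad
\tilde w_m=-(1+\theta)(m\tilde\alpha_0+\tilde\alpha_1/m)\quad(m>0).
\]
We have
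\begin{equation}\label{score}
\ip{w_m}{s}=-mp_0(s)-\frac{p_1(s)}m=-2\sqrt{p_0(s)p_1(s)}-p_0(s)\frac{(m-x(s))^2}{m},
\end{equation}
and this expression is concave on $m>0$. Likewise, the best bet $\tilde w_m$ has $m=\sqrt{\tilde p_1(s)/\tilde p_0(s)}$ and yields $-2(1+\theta)\sqrt{\tilde p_0(s)\tilde p_1(s)}$.

Let $v_1(s,\cdot)$ be a best bet for type $s$. Only three candidates need to be compared: the best $\tilde w_m$ and, for each of the two intervals that form $J$, the $w_m$ with $m$ nearest to $x(s)$. Breaking ties in a fixed order makes $v_1$ Borel. It is truthful, and it is bounded because the chosen $m$ stay in a compact subset of $(0,\infty)$.

By (a), (d) and \eqref{score}, a type $r\in I_j$ chooses $w_{x(r)}$. By (b), (d) and \eqref{score}, a type $s\notin G_1$ chooses some $\tilde w_m$. Hence:
\begin{enumerate}
\item[(i)] $v_1\le0$, and $v_1(s,t)=0$ if $t\notin G_2$;
\item[(ii)] $v_1(s,t)=0$ if $s\notin G_1$ and $t\notin\tilde H$;
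\item[(iii)] on $T_1\times\tilde H_j$, the function $-v_1$ depends only on $s$ and has a positive infimum.
\end{enumerate}

Moreover, $v_1$ protects $I_j$, with the functions $\sigma_k$ of Step 1. To see this, let $\kappa=\min\{1,\eta/\max x\}$. For $r\in I_j$ and $s\in T_1$, the number $m=x(r)+\kappa(x(s)-x(r))$ lies in $J$ by (a). Concavity in \eqref{score} gives
\[
L_{v_1}(r,s)\ \ge\ \ip{w_m-w_{x(r)}}{s}\ \ge\ \kappa\,p_0(s)\frac{(x(s)-x(r))^2}{x(r)} .
\]
By \eqref{sep}, this is at least $cD(r,s)$ for some $c>0$.

We may also assume that the interim utility from $v_1$ is not constant. Subtracting $\tilde\alpha_j(t)$ from $v_1$ preserves $L_{v_1}$ and (i)--(iii), and it lowers the interim utility by $\tilde p_j/f_1$. By (d), at least one of $\tilde p_0/f_1$ and $\tilde p_1/f_1$ is not constant.

\textit{Step 3: Balancing the bets.} By (iii) for player 2, we have $-v_2(r,t)=b_j(t)$ for $r\in\tilde I_j$, where $\inf b_j>0$. Apply Lemma~\ref{L2} on each $\tilde I_j$, with $b_j$ and the constant $c$ of Step 2. We obtain a bounded Borel $z_1\ge0$ on $T$, zero outside $\tilde I\times G_2$, such that
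\[
|\ip{v_2(r,\cdot)+z_1(r,\cdot)}{s}|\le\tfrac12L_{v_1}(r,s)\qquad\text{for all }r\in\tilde I,\ s\in T_1 .
\]
For player 2 we likewise obtain $z_2\ge0$, zero outside $G_1\times\tilde H$. Define
\[
y_1=v_1-1_{\tilde I}(s)\,v_2-z_1,\qquad y_2=v_2-1_{\tilde H}(t)\,v_1-z_2 .
\]
By Lemma~\ref{L1}(1), $y_i$ is truthful, gives the same interim utilities as $v_i$, and protects the same intervals. This proves (2) and (3). Finally,
\[
y_1+y_2=(1-1_{\tilde H}(t))\,v_1+(1-1_{\tilde I}(s))\,v_2-z_1-z_2 .
\]
All four terms are non-positive. Each vanishes outside $G_1\times G_2$: the first two by (i) and (ii), and the last two by construction. This proves (1).
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
The interior points of $T$ at which $\partial_s\partial_t\log f\ne0$ form a non-empty open set. Write it as a countable union of open rectangles $I\times H$. Their sides cover $G_1$ and $G_2$, except possibly for the endpoints of $T_1$ and $T_2$.

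Fix such a rectangle and distinct $t_0,t_1\in H$. For $s\in I$,
\[
2X'(s)/X(s)=\int_{t_0}^{t_1}\partial_s\partial_t\log f(s,t)\,dt\ne0 .
\]
By Sard's theorem, the numbers that are not regular values of $X$ form a null set. Since $X$ is a diffeomorphism on $I$, the value $X(s)$ is regular for almost every $s\in I$. The same reasoning applies to $Y$. Admissibility is an open condition, so Fubini's theorem shows that almost every quadruple in $I^2\times H^2$ is admissible.

Thus almost every point of $G_1$ occurs as $s_0$, and almost every point of $G_2$ occurs as $t_0$, in some admissible quadruple. By Lemma~\ref{L3} and the Lindel\"of property, there are countably many pairs $y^1,y^2,\dots$ as in that Lemma whose protected intervals cover $G_1$ and $G_2$ up to null sets.

Let $y=y^1+\sum_{n\ge2}\varepsilon_ny^n$. Choose the $\varepsilon_n>0$ so small that the series converges uniformly and the interim utility of player 1 remains non-constant. Losses add up, so $y$ is truthful and protects all these intervals. Also $y_1+y_2\le0$, with equality outside $G_1\times G_2$.

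The point $(\max T_1,\max T_2)$ lies strictly below the frontier. Hence there is $u^*\in\partial U$, not a vertex of $K$, with $u_i^*>\max T_i$ for both $i$. Since $K$ has interior points, it coincides near $u^*$ with a half-plane $\{u:\lambda\cdot(u-u^*)\le0\}$, where $\lambda_1,\lambda_2>0$. Near $u^*$, the boundary of this half-plane is part of $\partial U$. For small $\varepsilon>0$, the function
\[
u^\circ=u^*+\varepsilon\,(y_1/\lambda_1,\ y_2/\lambda_2)
\]
is therefore truthful, takes values in $K$, and satisfies (1)--(4).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Let $\mu$ be efficient, and omit the superscript. Put
\[
\alpha(r)=\frac{1-\rho}\rho\int u_1(r,t)\,\pi(dt),\qquad
\beta(r)=\frac{1-\rho}\rho\int u_2(s,r)\,\pi(ds),
\]
and let $\alpha_*$ and $\beta_*$ be their essential infima. By \eqref{IC}, for all $r$ and $s$,
\begin{equation}\label{tn}
U_1(s)\ge\rho\,[\alpha(r)+u_1(r,s)],\qquad U_2(r)\ge\rho\,[\beta(s)+u_2(r,s)].
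\end{equation}
There is a set $\Theta$ of full $\pi$-measure such that, for each $s\in\Theta$:
\begin{itemize}
\item both inequalities in \eqref{tn} are equalities at $r=s$;
\item $\alpha(s)\ge\alpha_*$ and $\beta(s)\ge\beta_*$;
\item $u(s,s)\in\partial U$, and $u(s,\cdot)$ and $u(\cdot,s)$ lie on $\partial U$ almost surely.
\end{itemize}
For $r,s\in\Theta$, \eqref{tn} gives the coordinatewise inequality
\[
u(r,s)\le E(r,s):=\big(u_1(s,s)+\alpha(s)-\alpha(r),\ \ u_2(r,r)+\beta(r)-\beta(s)\big).
\]
Note that $E(r,s)+E(s,r)=u(r,r)+u(s,s)$.

Choose $r_n,s_n\in\Theta$ with $\alpha(s_n)\to\alpha_*$, $\beta(r_n)\to\beta_*$ and $u(r_n,s_n)\in\partial U$. Along a subsequence,
\[
u(s_n,s_n)\to p,\qquad u(r_n,r_n)\to q,\qquad u(r_n,s_n)\to w,\qquad E(r_n,s_n)\to e,
\]
where $p,q,w\in\partial U$. By the choice of the sequences, $w\le e\le(p_1,q_2)$. The frontier is strictly decreasing, so $q_1\le w_1\le p_1$. It is concave, so $w\ge\theta p+(1-\theta)q$ for some $\theta\in[0,1]$. Consequently,
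\[
\lim_nE(s_n,r_n)=p+q-e\ \le\ (1-\theta)p+\theta q\ \le\ v
\]
for some $v\in\partial U$. It follows that, uniformly in $r,s\in\Theta$,
\begin{align*}
u_1(r,r_n)&\le E_1(r,r_n)=E_1(s_n,r_n)+\alpha(s_n)-\alpha(r)\le v_1+o(1),\\
u_2(s_n,s)&\le E_2(s_n,s)=E_2(s_n,r_n)+\beta(r_n)-\beta(s)\le v_2+o(1).
\end{align*}
For almost all $r$ and $s$, the points $u(r,r_n)$ and $u(s_n,s)$ lie on $\partial U$ for all $n$. For these $r$ and $s$, and uniformly in them, we get $u_2(r,r_n)\ge v_2-o(1)$ and $u_1(s_n,s)\ge v_1-o(1)$.

Now apply \eqref{tn} with the report $s_n$ for player 1 and the report $r_n$ for player 2. Letting $n\to\infty$ gives $U_i\ge v_i$ almost surely for both players. The pair $(V_1,V_2)$ lies in $K$ and $v$ is efficient, so $(V_1,V_2)=v$. Hence $U_i=V_i$ almost surely.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Chen et al.(2019)]{CHLS}
Chen, Y.-C., W. He, J. Li and Y. Sun (2019). Equivalence of stochastic and deterministic mechanisms. \textit{Econometrica} 87, 1367--1390.

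\bibitem[Cr\'emer and McLean(1988)]{CM}
Cr\'emer, J. and R. P. McLean (1988). Full extraction of the surplus in Bayesian and dominant strategy auctions. \textit{Econometrica} 56, 1247--1257.

\bibitem[Forges(1990)]{FO}
Forges, F. (1990). Correlated equilibrium in two-person zero-sum games. \textit{Econometrica} 58, 515.

\bibitem[Kartik et al.(2026)]{KST}
Kartik, N., F. Squintani and K. Tinn (2026). Working paper; earlier drafts circulated as ``Information revelation and pandering in elections''.

\bibitem[Kattwinkel et al.(2026)]{KNPW}
Kattwinkel, D., A. Niemeyer, J. Preusser and A. Winter (2026). Eliciting information from opposing factions. arXiv:2205.10910, version of December 2026. First version (2022): Mechanisms without transfers for fully biased agents.

\bibitem[Savage(1971)]{SA}
Savage, L. J. (1971). Elicitation of personal probabilities and expectations. \textit{Journal of the American Statistical Association} 66, 783--801.

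\bibitem[Thomson(1987)]{TH}
Thomson, W. (1987). Monotonicity of bargaining solutions with respect to the disagreement point. \textit{Journal of Economic Theory} 42, 50--58.

\bibitem[van Damme and Lang(2024)]{DL}
van Damme, E. and X. Lang (2024). Two-person bargaining when the disagreement point is private information. arXiv:2211.06830, version of January 2024.

\end{thebibliography}

\end{document}
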